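# Exact Bregman Plug-and-Play Inference for Poisson Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman Plug-and-Play restores images from photon counts with a denoiser trained on inverse Gamma noise. This noise was chosen to fit an optimization algorithm. We ask whether such a denoiser, at one fixed noise level $\gamma$, yields the exact Bayesian solution of the Poisson problem. We prove that the Poisson posterior is a mixture of denoising posteriors, for every prior, if and only if the NoLip condition holds with constant $\gamma-1$. No level of Gaussian noise has this property. For typical data at photon level $\alpha$, there is a threshold at $\gamma\approx\alpha$. Above it, a model of the noisy images stably determines the Bayes estimator for every forward operator. Below it, an exponentially accurate model is insufficient, for every fixed blur kernel. We then construct a Markov chain that queries only the deterministic denoiser and has no splitting, smoothing or discretization bias. For log-concave priors with pixel values in a compact subinterval of $(0,1]$, it mixes in polynomial time, and an annealed version needs only an $L^2$ bound on the training error.

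## 1 Introduction

In a Poisson inverse problem, an image $x\in\mathbb R^n_{++}$ is observed through photon counts $y\sim\mathcal P(\alpha Ax)$. Given a prior $p$, the posterior is

$$\pi_y(dx)\propto e^{-f(x)}p(dx),\qquad f(x)=\sum_{j=1}^m \alpha(Ax)_j-y_j\log(Ax)_j. \tag{1}$$

The gradient of $f$ is not Lipschitz. Bauschke et al. (2017) replace smoothness by the NoLip condition, "$Lh-f$ is convex", which holds for Burg's entropy $h(x)=-\sum_i\log x_i$ and $L=\|y\|_1$. Hurault et al. (2023) attach a noise model to $h$, namely inverse Gamma noise, whose variance is about $x^2/\gamma$. They train a denoiser $\mathcal B_\gamma$ for this noise and plug it into the Bregman proximal gradient method. The resulting Plug-and-Play algorithm, B-PnP, targets stationary points of an explicit functional.

This noise was selected so that the denoiser is a Bregman proximal operator. It is continuous and multiplicative, while the data are counts, so it is not clear that it has any statistical relation to (1). We ask:

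> *Does an inverse Gamma denoiser at one fixed noise level contain the exact solution of the Poisson problem, and can this solution be extracted by calling the denoiser?*

One would expect a fixed noise level to leave a smoothing bias. We show that there is none once $\gamma$ exceeds an explicit value. The reason is that an inverse Gamma observation records how long each pixel takes to emit $\gamma-1$ photons. A Poisson observation can be completed into such a record by waiting for the missing photons.

In Section 3, we show that this completion is exact precisely when NoLip holds (Theorem 1). We also locate the noise level needed for typical data (Theorem 2). Neither result assumes convexity of the prior. In Section 4, we turn the completion into an exact Markov chain and bound its relaxation time (Theorem 3). In Section 5, we replace the exact denoiser by a learned one (Theorem 4).

## 2 Related Works

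**Sampling for Poisson inverse problems.** Klatzer et al. (2026) use denoisers in reflected and mirror Langevin schemes, which are approximate. The closest work is the split Gibbs sampler of Faye et al. (2025), generalized by Dobigeon et al. (2026). It combines the photon labels of Shepp and Vardi (1982) with an inverse Gamma denoising step. Its target equals the posterior only in the limit of vanishing noise, and its denoising step is a discretized diffusion. We use the same labels with a different auxiliary variable and remove both errors. Pellerin et al. (2026) learn Poisson denoisers at all exposures and simulate the associated counting process by thinning. Their posterior sampler needs no further approximation for simple operators, such as multiples of the identity. For general operators they adapt existing diffusion-based samplers.

**Gaussian measurements.** With a Gaussian likelihood, completing the square reduces the posterior exactly to Gaussian denoising (Marnissi et al., 2018; Bruna and Han, 2024; Wang et al., 2026). Theorem 1 is a Poisson counterpart, with a converse. Posterior sampling from denoisers is intractable for general priors under cryptographic assumptions (Gupta et al., 2024). Xun et al. (2025) give a polynomial algorithm for strongly log-concave priors with Lipschitz score, given $L^4$-accurate scores across noise levels. We borrow their idea of revealing the data gradually. In the Poisson model we need $L^2$ accuracy at a single level, and neither smoothness nor strong log-concavity.

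**Non-Euclidean Gibbs samplers.** Gu et al. (2026) deduce spectral gaps of Gibbs samplers from Poincaré inequalities in a Hessian metric. Their samplers draw from the denoising posterior at every step. Our proof contains a similar deduction, but our chain has access only to the mean of that posterior.

## 3 Poisson posteriors and inverse Gamma denoising

**Notations.** The matrix $A\in\mathbb R_+^{m\times n}$ has no zero row. After rescaling $\alpha$, its column sums are at most one. We set $s=\alpha A^\top\mathbf 1\in[0,\alpha]^n$ and $a=\gamma-1>0$. The Gamma law with shape $b$ and rate $x$ is $\mathcal G(b,x)$, and $\mathcal G(0,x)$ is the point mass at $0$. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$.

### 3.1 Inverse Gamma noise as a waiting time

Let $X\sim p$. In the noise model of Hurault et al. (2023), the noisy image is $\gamma/Z$, where the $Z_i\sim\mathcal G(a,X_i)$ are independent given $X$. For integer $a$, $Z_i$ is the $a$-th point of a Poisson process of rate $X_i$. We write $q$ for the law of $Z$. The denoising posterior and the MMSE denoiser are

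$$r_z(dx)\propto\prod_{i=1}^n x_i^{a}e^{-z_ix_i}\,p(dx),\qquad B(z)=\mathcal B_\gamma(\gamma/z)=\int x\,r_z(dx).$$

We describe the data by a *record*: an exposure $\theta\in[0,1]$ and the detectors $j_1,\dots,j_M$ hit by the $M$ photons seen so far. Its posterior is

$$\pi(dx)\propto e^{-\theta\langle s,x\rangle}\prod_{k=1}^M(Ax)_{j_k}\,p(dx).$$

Until Section 5 we take $\theta=1$ and $M=\|y\|_1$, so that $\pi=\pi_y$.

Given $x$, we draw a *state* $\omega=(I,w)$ in two steps.

- Each photon $k$ independently receives a label $I_k$, equal to pixel $i$ with probability $A_{j_ki}x_i/(Ax)_{j_k}$.
- Let $N_i$ be the number of labels equal to $i$, and $b_i=(a-N_i)_+$. The waiting times $w_i\sim\mathcal G(b_i,x_i)$ are drawn independently.

We call this law $Q_x$, and we set $\mu=\int Q_x\,\pi(dx)$ and $z=\theta s+w$.

**Lemma 1.** *Let $X\sim\pi$ and $\omega\sim Q_X$. If $N_i\le a$ for all $i$, the law of $X$ given $\omega$ is $r_z$.*

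*Proof.* Up to factors independent of $x$, the density of $Q_x$ is $\prod_k(Ax)_{j_k}^{-1}\prod_ix_i^{N_i+b_i}e^{-w_ix_i}$. Multiply by $\pi(dx)$ and use $N_i+b_i=a$. ∎

### 3.2 NoLip is the condition for exactness

Define
$$L_*=\max_{1\le i\le n}\ \sum_{j:\,A_{ji}>0}y_j,$$
the largest number of detected photons that could have come from one pixel.

**Theorem 1** (Proof in Appendix B). *For real $\gamma>1$, the following are equivalent.*

1. *$(\gamma-1)h-f$ is convex on $\mathbb R^n_{++}$.*
2. *$\gamma-1\ge L_*$.*
3. *For every prior on $\mathbb R^n_{++}$, $\pi_y$ is a mixture of the laws $r_z$.*
4. *For one prior with a Lebesgue density, $\pi_y$ is a mixture of the laws $r_z$.*

*In that case $\pi_y=\int r_z\,\mu(d\omega)$. In contrast, if $y\neq0$ and the prior has a density, $\pi_y$ is not a mixture of Gaussian denoising posteriors of any fixed noise variance.*

Thus $\mathbb E[X|y]=\int B(z)\,\mu(d\omega)$ exactly. Since $r_z$ has covariance $-\nabla B(z)$, the same denoiser also gives the exact posterior covariance.

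**Remark 1** (Relation with B-PnP). Under these conditions, alternating $\omega\sim Q_x$ and $x\sim r_z$ is a Gibbs sampler for $\pi_y$. We have
$$\mathbb E[z_i|x]=s_i+\frac{a-\mathbb E[N_i|x]}{x_i}=\frac a{x_i}+\partial_if(x).$$
Replacing both draws by their means therefore gives
$$x^{k+1}=\mathcal B_\gamma\circ\nabla h^*\big(\nabla h-\tfrac1\gamma\nabla(f+h)\big)(x^k).$$
This is B-PnP for the data term $f+h$ with weight $1/\gamma$. Its NoLip requirement, the convexity of $h-\frac1\gamma(f+h)$, is condition 1. So the step size restriction of this deterministic algorithm coincides with the existence of an exact stochastic version.

### 3.3 A threshold at the photon level

The constant $L_*$ is large for wide blur kernels, because it allows all nearby photons to come from one pixel. For images in $(0,1]^n$, however, the probability that some pixel emits at least $a$ photons is at most

$$\delta=n\,\mathbb P\big(\mathcal P(\alpha)\ge\gamma-1\big).$$

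By Bernstein's inequality,

$$\gamma-1\ge\alpha+\sqrt{2\alpha\Lambda}+\Lambda/3\quad\Longrightarrow\quad\delta\le ne^{-\Lambda}. \tag{2}$$

Suppose that we only have a *model* $(\hat q,\widehat B)$, consisting of a probability law $\hat q$ and a denoiser $\widehat B$ with values in $[0,1]^n$. The learned potential of a Bregman Score Denoiser is meant to provide both. We measure the denoiser and an estimator $\hat x$ by

$$\varepsilon^2=\tfrac1n\mathbb E\|\widehat B(Z)-B(Z)\|^2,\qquad \mathcal R(\hat x)=\tfrac1n\mathbb E\big\|\hat x-\mathbb E[X|y]\big\|^2 .$$

These are the excess training loss and the excess over the Bayes risk, both per pixel.

For integer $\gamma$, let $W(y|z)$ be the following channel. Pixel $i$ emits $\mathrm{Bin}(a-1,\min(1,s_i/z_i))$ photons, and each goes to detector $j$ with probability $\alpha A_{ji}/s_i$. Define

$$\hat x(y)=\frac{\int\widehat B(z)W(y|z)\,\hat q(dz)}{\int W(y|z)\,\hat q(dz)}, \tag{3}$$

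with $\hat x(y)=0$ if the denominator vanishes.

**Theorem 2** (Proof in Appendix C).

*(i) Let $\gamma\ge2$ be an integer. For every prior on $(0,1]^n$, every $A$ and every model, the estimator (3) satisfies*
$$\mathcal R(\hat x)\le\varepsilon^2+4\,\mathrm{TV}(q,\hat q)+5\delta .$$

*(ii) Fix $\kappa\in(0,1)$ and a nonnegative blur kernel with finite support and mass one. There are $c>0$ and $n_0$ with the following property. Let $A$ be the circular convolution with this kernel on a square image of $n\ge n_0$ pixels, let $\alpha\ge1$, and let $0<\gamma-1\le(1-\kappa)\alpha$. Then there is a model $(\hat q,\widehat B)$ such that, for every estimator $\hat x$, some prior on $[1/3,1]^n$ satisfies*
$$\varepsilon^2+\mathrm{TV}(q,\hat q)\le e^{-cn}\qquad\text{and}\qquad\mathcal R(\hat x)\ge c/\alpha .$$

In (i), the training error is not amplified, however ill-conditioned $A$ is. In (ii), the excess risk has the order of the noise variance of $y/\alpha$. When $\log n\ll\alpha\le n^{O(1)}$, the two parts place the threshold at $\gamma=(1+o(1))\alpha$.

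For a $256\times256$ color image with $\alpha=60$, the Chernoff bound gives $\delta<10^{-14}$ at $\gamma=150$. This level is within the training range of Hurault et al. (2023).

## 4 Exact Plug-and-Play sampling

The sampler of Remark 1 needs draws from $r_z$, which a denoiser does not provide. We now sample $\mu$ using only evaluations of $B$.

**Assumption 1.** *The level $\gamma\ge2$ is an integer. The prior is supported in $[\beta,1]^n$ for some $\beta>0$, and denoisers take values in this cube.*

Hurault et al. (2023) train with $\beta=10^{-3}$. Clipping a denoiser to the cube can only reduce $\varepsilon$.

### 4.1 Bregman Photon Exchange (B-PX)

If $X\sim r_z$, the waiting time for one more photon from pixel $i$ has survival function

$$S_{z,i}(u)=\int e^{-ux_i}r_z(dx),\qquad\text{and}\qquad-\frac{S_{z,i}'(u)}{S_{z,i}(u)}=B_i(z+ue_i). \tag{4}$$

The denoiser is thus the hazard rate of the next photon. We can use it to observe a new photon without knowing $X$. We then forget an old one, which brings us back to level $\gamma$.

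Let $D=M+n\gamma$. One step of **B-PX** updates $\omega=(I,w)$ as follows.

1. *Select* a photon $k$, with probability $1/D$ each, or a pixel $i$, with probability $\gamma/D$ each. For a photon, set $i=I_k$.
2. *Wait.* Set $c=1$ and repeat the following. Add to $w_i$ an exponential variable of rate $c$, and compute $v=B(\theta s+w)$. Stop with probability $\min(1,v_i/c)$. Otherwise set $c=v_i$.
3. *Relabel.* If a photon $k$ was selected, draw a new $i$ with probability proportional to $A_{j_ki}v_i$, and set $I_k=i$.
4. *Forget.* Multiply $w_i$ by $U^{1/b_i}$. Here $U$ is uniform on $(0,1)$, $b_i$ is computed from the current labels, and $U^{1/0}=0$.

Step 2 is the dynamic thinning method for decreasing hazard rates (Devroye, 1986, Chapter VI). A round fails to stop with probability at most $\log_+(c/v_i)$, and these bounds telescope to at most $\log(1/\beta)$. Hence one step of B-PX uses at most $1+\log(1/\beta)$ calls on average, for any denoiser satisfying Assumption 1.

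### 4.2 Convergence with the exact denoiser

**Theorem 3** (Proof in Appendix D). *Under Assumption 1, fix any $A$ and $y$ with $\gamma-1\ge L_*$. For every prior, B-PX is reversible with respect to $\mu$ and has a finite relaxation time (inverse spectral gap) $\tau$. Started from $\omega_0\sim Q_{\mathbf 1}$, its iterates satisfy*

$$\big\|\mathbb E B(z_k)-\mathbb E[X|y]\big\|_\infty\le\mathrm{TV}(\mathbb E\,r_{z_k},\pi_y)\le\beta^{-n\gamma/2}e^{-k/\tau}.$$

*If the prior is log-concave, then $\tau\le68\,n^2\gamma^2$.*

The log-concave prior may be nonsmooth, as with total variation, or supported on a lower-dimensional convex set. The order $n^2\gamma^2$ is attained by this chain for some such priors (Appendix D.3).

## 5 Application to a learned denoiser

A learned denoiser is accurate only under the training law $q$, and a chain started at an arbitrary point may leave this law. But on average over the data, the variable $z$ under $\mu$ has the training law, up to an error $\delta$. This holds at every exposure $\theta$. We therefore increase $\theta$ gradually.

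**Annealed B-PX.** Give each detected photon an independent uniform time in $[0,1]$. List these times together with the grid points $l/(n\gamma)$, $1\le l\le n\gamma$, in increasing order as $\theta_1,\theta_2,\dots$. Set $\theta_t=1$ once the list is exhausted.

Start at $\theta_0=0$ with no photons and with $w\sim q$, that is, with one independent noisy image. For $t=1,\dots,T=2n\gamma$:

- Set $\theta=\theta_t$. If a photon reaches detector $j$ at this time, give it label $i$ with probability $A_{ji}/(A\mathbf 1)_j$ and apply Step 4 at $i$.
- Run $K$ steps of B-PX for the current record, with $\widehat B$ in place of $B$.

Let $z_T$ be the final value of $z$, and let $\hat\pi_y=\mathbb E[r_{z_T}|y]$.

**Theorem 4** (Proof in Appendix E). *Under Assumption 1, let $p$ be log-concave and $\gamma\ge\alpha$. For every $A$ and every measurable $\widehat B$,*

$$\mathbb E\,\mathrm{TV}(\hat\pi_y,\pi_y)\le\Theta:=\frac{T}{\sqrt\beta}\,e^{-K/(153n^2\gamma^2)}+\frac{4TK}{\beta}\Big(\delta+\frac{12\sqrt n\,\varepsilon}{\beta^2}\Big).$$

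*The average $\hat x$ of $\widehat B(z_T)$ over $J$ independent runs satisfies $\mathcal R(\hat x)\le\Theta+\varepsilon+1/J$.*

To reach $\Theta\le\eta<1$, put $\Lambda=\log\frac{n(\alpha+2)}{\beta\eta}$. By (2), it suffices to take

$$\gamma=\alpha+O\big(\sqrt{\alpha\Lambda}+\Lambda\big),\qquad K=O(n^2\gamma^2\Lambda),\qquad\varepsilon\le\frac{\eta\beta^3}{144\,TK\sqrt n}.$$

One run then uses $O\big(n^3\gamma^3\Lambda\log(e/\beta)\big)$ calls on average, which is polylogarithmic in $1/\eta$. The learned denoiser need not be Lipschitz, monotone or a gradient field.

## 6 Conclusion

Inverse Gamma noise has an exact statistical relation to Poisson data. NoLip characterizes when the posterior is a mixture of denoising posteriors, and a level slightly above the photon level suffices for typical data. One deterministic denoiser at that level is enough to compute the Bayes estimator.

The algorithmic results have limits. The polynomial bounds require log-concavity, and their exponents are too large to certify performance on real images. We have not tested B-PX numerically. Finally, the chain produces $z$, which gives posterior means and covariances, but a posterior sample of the image requires one further draw from $r_z$.

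## References

- H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.*, 1997.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. 2024.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- A. Dembo, A. Kagan, L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
- L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.
- N. Dobigeon, M. D. Fall, E. Barat. Jensen-Bregman split Gibbs sampling. arXiv:2610.15853, 2026.
- E. C. Faye, M. D. Fall, N. Dobigeon, E. Barat. Bregman geometry-aware split Gibbs sampling for Bayesian Poisson inverse problems. arXiv:2511.12257, 2025.
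- A. Gu, B. Shi, K. Tian. Functional stochastic localization. arXiv:2602.03999, 2026.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- S. Hurault, U. Kamilov, A. Leclaire, N. Papadakis. Convergent Bregman Plug-and-Play image restoration for Poisson inverse problems. arXiv:2306.03466, 2023.
- T. Klatzer, S. Melidonis, M. Pereyra, K. Zygalakis. Efficient Bayesian computation using plug-and-play priors for Poisson inverse problems. *SIAM J. Imaging Sci.*, 2026.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Y. Marnissi, E. Chouzenoux, A. Benazza-Benyahia, J.-C. Pesquet. An auxiliary variable method for Markov chain Monte Carlo algorithms in high dimension. *Entropy*, 2018.
- T. Pellerin, A. Durmus, E. Berger, E. Barat. Mixed Poisson diffusion models and application to posterior sampling. arXiv:2610.20218, 2026.
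- L. Shepp, Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging*, 1982.
- W. Wang, J. Weare, A. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642, 2026.
- D. Widder. *The Laplace Transform*. Princeton, 1941.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.

## A Results used in the proofs

**Landau's theorem** (Widder, 1941, Chapter II). Let $\nu$ be a positive measure on $\mathbb R$. Suppose that $\int e^{tu}\nu(du)$ is finite exactly on an interval with nonempty interior and finite right endpoint $t^*$. Then this function has no analytic continuation across $t^*$.

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). For a square integrable function $g$ of independent variables $U_l$, we have $\operatorname{Var}g\le\sum_l\mathbb E\operatorname{Var}(g|U_{l'},\,l'\ne l)$.

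**Maximal correlation** (Dembo et al., 2001). Let $S_b$ be the partial sums of i.i.d. variables with finite variance. The maximal correlation of $S_b$ and $S_{b+1}$ is at most $\sqrt{b/(b+1)}$. Hence

$$\operatorname{Var}\phi(S_b)\le(b+1)\,\mathbb E\operatorname{Var}\big(\phi(S_b)\,|\,S_{b+1}\big). \tag{5}$$

**Cross-ratio isoperimetry** (Lovász and Vempala, 2007). Let $\pi$ be a log-concave probability whose support is a convex body $C$. If $u',u,v,v'$ lie in this order on a chord with endpoints $u',v'$, set $d_C(u,v)=\frac{|u-v||u'-v'|}{|u'-u||v-v'|}$. Every measurable partition $C=C_1\cup C_2\cup C_3$ satisfies $\pi(C_3)\ge d_C(C_1,C_2)\pi(C_1)\pi(C_2)$.

**Cheeger's inequality** (Bobkov and Houdré, 1997). On a metric probability space, suppose that every Borel set $F$ has Minkowski boundary measure at least $\iota\min(\pi(F),1-\pi(F))$. Then $\operatorname{Var}_\pi G\le4\iota^{-2}\int|\nabla G|^2d\pi$ for Lipschitz $G$, where $|\nabla G|$ is the local Lipschitz constant.

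## B Proof of Theorem 1

We first show that NoLip is necessary in any analytic geometry.

**Proposition 1.** *Let $\chi$ be real analytic on $\mathbb R^n_{++}$, and let $p$ have a Lebesgue density. If $\pi_y$ is a mixture of probability laws proportional to $e^{\langle\zeta,x\rangle-\chi(x)}p(dx)$, $\zeta\in\mathbb R^n$, then $\chi-f$ is convex on $\mathbb R^n_{++}$.*

*Proof.* Comparing densities with respect to $p$ gives a positive measure $\nu$ such that $F(x)=\int e^{\langle\zeta,x\rangle}\nu(d\zeta)$ equals $e^{\chi-f}$ $p$-almost everywhere. This equality therefore holds on a set of positive Lebesgue measure.

The convex set $\{F<\infty\}$ then has nonempty interior $O$ and negligible boundary, and $F$ is analytic on $O$. By analyticity, $F=e^{\chi-f}$ on the connected set $O\cap\mathbb R^n_{++}$.

Take $x_0$ in this set and any $x_1\in\mathbb R^n_{++}$. Put $x_t=x_0+t(x_1-x_0)$ and $t^*=\sup\{t:F(x_t)<\infty\}$. For $0\le t<t^*$ we have $x_t\in O$. If $t^*\le1$, then $e^{(\chi-f)(x_t)}$ continues $F(x_t)$ analytically across $t^*$, contrary to Landau's theorem. So $x_1\in O$.

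Thus $\chi-f=\log F$ on the whole orthant, and $\log F$ is convex by Hölder's inequality. ∎

*1 ⇒ 2.* Convexity gives $a\ge x_i^2\,\partial_i^2f(x)=\sum_jy_j\big(A_{ji}x_i/(Ax)_j\big)^2$. Let $x_i\to\infty$.

*2 ⇒ 3.* Every state satisfies $N_i\le L_*\le a$, so Lemma 1 gives $\pi_y=\int r_z\,d\mu$. Here $z_i>0$ almost surely, since $b_i=0$ forces $N_i>0$ and hence $s_i>0$.

*3 ⇒ 4* is immediate, and *4 ⇒ 1* is Proposition 1 with $\chi=ah$.

Gaussian denoising corresponds to $\chi(x)=\|x\|^2/(2\sigma^2)$. The second derivative of $t\mapsto(\chi-f)(t\mathbf 1)$ is $n/\sigma^2-\|y\|_1/t^2$, which is negative near $0$. Proposition 1 gives the last claim. ∎

## C Proof of Theorem 2

### C.1 Above the threshold

**A coupling.** Given $X$, attach to each pixel an independent Poisson process of rate $X_i$, and let $Z_i$ be its $a$-th point. Send each point in $[0,s_i]$ to detector $j$ with probability $\alpha A_{ji}/s_i$. The resulting counts have the law of $y$.

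Let $\tilde y$ count only the detected points that are among the first $a-1$ of their pixel. Given $(X,Z)$, these $a-1$ points are independent and uniform on $[0,Z_i]$, up to order. Hence $\tilde y$ has conditional law $W(\cdot|Z)$. Moreover $\mathbb P(\tilde y\ne y)\le\delta$.

**The risk bound.** Write $\langle u,v\rangle_n=\frac1n\langle u,v\rangle$ and $\phi(y)=\mathbb E[X|y]-\hat x(y)\in[-1,1]^n$. Since $\mathbb E[X|Z,\tilde y]=B(Z)$,

$$\begin{aligned}\mathcal R&=\mathbb E\langle\phi(y),X-\hat x(y)\rangle_n\le\mathbb E\langle\phi(\tilde y),X-\hat x(\tilde y)\rangle_n+2\delta\\&=\mathbb E\langle\phi(\tilde y),B(Z)-\widehat B(Z)\rangle_n+\mathbb E\langle\phi(\tilde y),\widehat B(Z)-\hat x(\tilde y)\rangle_n+2\delta.\end{aligned}$$

The first term is at most $\frac12(\mathcal R+\delta)+\frac12\varepsilon^2$. By (3), the second would vanish if $Z$ had law $\hat q$, so it is at most $2\,\mathrm{TV}(q,\hat q)$. Rearranging proves (i). ∎

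### C.2 Below the threshold

The prior will be a random code that can be decoded from $y$ but is almost invisible in the law of $Z$. The argument combines Shannon's random coding with the soft covering principle of Wyner (1975), proved by truncation as in Cuff (2013). All constants depend only on $\kappa$ and the kernel.

**The model.** Choose square blocks of $\ell$ pixels, with $\ell$ so large that $\ell'\ge(1-\kappa/2)\ell$ detectors see only a given block. Pack $d=(1-o(1))n/\ell$ disjoint blocks in the image. For a constant $v\le1/4$ chosen below, let

$$u=\sqrt{v/(\alpha\ell)}\le\sqrt v,\qquad\bar x=1/(1+u).$$

Under the prior $\bar p$, block $b$ is constant and equal to $\bar x(1+\sigma_bu)$, with independent uniform signs $\sigma_b$. The remaining pixels equal $1$. Let $\hat q$ and $\widehat B$ be the noisy law and the MMSE denoiser of $\bar p$.

**An information gap.** Let $\mathcal I_Z$ be the mutual information between $\sigma_b$ and the values of $Z$ on block $b$. It is at most the average Kullback–Leibler divergence to the law at intensity $\bar x$:

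$$\mathcal I_Z\le a\ell\Big(\frac{u^2}{1-u^2}+\frac12\log(1-u^2)\Big)\le(1-\kappa)\,\frac v2\,\frac{1+v}{1-v}.$$

Let $Y_b$ be the total count of the $\ell'$ inner detectors, and $\mathcal I_Y$ its mutual information with $\sigma_b$. Given $\sigma_b$, it is Poisson with mean $\lambda(1+\sigma_bu)$, where $\lambda=\alpha\ell'\bar x$. By Pinsker's inequality,

$$\mathcal I_Y\ge\tfrac12\mathbb E\big[\mathbb E[\sigma_b|Y_b]^2\big]\ge\tfrac12\operatorname{corr}(\sigma_b,Y_b)^2=\frac{\lambda u^2}{2(1+\lambda u^2)}\ge\frac{(1-\kappa/2)\,v}{2(1+\sqrt v)(1+v)}.$$

Fix $v$ so small that $\mathcal I_Y-\mathcal I_Z\ge4t$, where $t=\kappa v/32$. Draw $J=\lceil e^{d(\mathcal I_Z+2t)}\rceil$ independent images $x^1,\dots,x^J$ from $\bar p$, and let $p$ be their empirical law.

For either observation, the likelihood ratio $\varrho$ of one block with respect to its marginal lies in $[0,2]$. On this interval $\varrho\log^2\varrho\le1$. Under the joint law, $\log\varrho$ therefore has second moment at most $1$. It is also at most $\log2$, and its mean is the mutual information.

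**The model is accurate.** Let $\Gamma(x,z)$ be the density of $Z$ given $X=x$ with respect to $\hat q$, and put $H=e^{d(\mathcal I_Z+t)}$. Apply the Chernoff bound with parameter $t/2$, using $e^r\le1+r+r^2$ for $r\le1$. Under $\bar p$ this gives $\mathbb P(\Gamma(X,Z)>H)\le e^{-dt^2/4}$.

For a function $\psi$ with values in $[0,1]$, set

$$F_\psi=\int\Big|\int\psi(x)\Gamma(x,z)\,(p-\bar p)(dx)\Big|\,\hat q(dz).$$

Split $\Gamma$ at the level $H$. Since $\int\Gamma(x,z)\bar p(dx)=1$, the empirical mean of the lower part has variance at most $H/J$. The upper part contributes at most $2\,\mathbb P(\Gamma>H)$. Hence

$$\mathbb EF_\psi\le e^{-dt/2}+2e^{-dt^2/4}.$$

Now $\mathrm{TV}(q,\hat q)=F_1/2$, and $\int|B_i-\widehat B_i|\,dq\le F_{x_i}+F_1$. By Markov's inequality, for some $c>0$ we have $\varepsilon^2+\mathrm{TV}(q,\hat q)\le e^{-cn}$ with probability $1-o(1)$ over the code.

**The Bayes risk is small.** Decode by choosing a codeword whose likelihood ratio for $(Y_b)_b$ exceeds $e^{d(\mathcal I_Y-t)}$, or any codeword if there is none. By Chebyshev's inequality, the true codeword fails this test with probability at most $1/(dt^2)$. By Markov's inequality, some other codeword passes with probability at most $(J-1)e^{-d(\mathcal I_Y-t)}\le e^{-dt}$. On average over the code, the Bayes risk per pixel is thus $o(u^2)$.

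**Every fixed estimator has a large risk.** Averaged over the code, $X$ has law $\bar p$. Reveal the number of photons emitted by each pixel, given which $y$ is independent of $X$. These numbers carry information at most $\alpha\ell\bar xu^2\le v$ about each sign. By Pinsker's inequality, every estimator then has mean squared error at least $\bar x^2u^2(1-2v)\ge2u^2/9$ on each block pixel.

We may project $\hat x$ on the cube $[\bar x(1-u),1]^n$, since this reduces $\mathcal R$ for every code. Then $\mathcal R\le4u^2$, while the last two estimates give $\mathbb E\mathcal R\ge u^2/8$ for large $n$. So $\mathcal R\ge u^2/16=v/(16\ell\alpha)$ with probability at least $1/64$. For large $n$, some code has both required properties. ∎

## D Proof of Theorem 3

Sections D.1 and D.2 apply to any record under Assumption 1, without the condition $a\ge L_*$.

### D.1 An ideal kernel

Let $X\sim\pi$. Given $X$, draw the labels $I_k$ and independent exponential variables $E_{i,l}$ of rate $X_i$, for $0\le l\le a$. With $w_i=\sum_{l=1}^{b_i}E_{i,l}$, the state $\omega=(I,w)$ has law $\mu$. Define two kinds of auxiliary variables:

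- $\xi_k$ is the state built from the same $E_{i,l}$ and the $M-1$ labels other than $I_k$;
- $\xi'_i=(I,w+E_{i,0}e_i)$.

The kernel $P$ selects one of them with the probabilities of Step 1. It draws this variable given $\omega$, and then draws a new state given this variable. Thus $P$ is self-adjoint and positive semidefinite on $L^2(\mu)$, with Dirichlet form

$$\mathcal E(g)=\langle g,g-Pg\rangle_\mu=\frac1D\Big(\sum_k\mathbb E\operatorname{Var}(g|\xi_k)+\gamma\sum_i\mathbb E\operatorname{Var}(g|\xi_i')\Big). \tag{6}$$

**Lemma 2.** *From any state with $N_i\le a$ for all $i$, one step of B-PX with the exact denoiser has law $P(\omega,\cdot)$.*

*Proof.* In both cases, the auxiliary variable adds to $w_i$ an unused exponential variable of rate $X_i$. By Lemma 1, $X$ has conditional law $r_z$, so the increment has the hazard rate (4). This rate is at most $1$. It is nonincreasing, since its derivative is minus a variance. In Step 2, $c$ therefore always dominates the future hazard rate, and thinning gives the exact law. Let $z'$ be the new value of $z$.

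By the computation of Lemma 1, the law of $X$ given $\xi_k$ is proportional to $(Ax)_{j_k}r_{z'}(dx)$. Given $(X,\xi_k)$, the label $I_k$ equals $i$ with probability $A_{j_ki}X_i/(AX)_{j_k}$. Given $\xi_k$ alone, this probability is therefore proportional to $A_{j_ki}B_i(z')$, as in Step 3.

Finally, the new $w_i$ is the sum of $b_i$ out of $b_i+1$ i.i.d. exponential variables. Its ratio to the full sum is independent of that sum and has the law of $U^{1/b_i}$. If the new $N_i$ is $a+1$, both waiting times are zero instead. Step 4 is correct in either case. ∎

### D.2 Spectral gap

For bounded $g$, write $G(x)=\int g\,dQ_x$ and $V=\mathbb E\operatorname{Var}(g|X)$. Then $\operatorname{Var}_\mu g=V+\operatorname{Var}_\pi G$.

**Proposition 2.** *For every prior, $V\le D\,\mathcal E(g)$. If the prior is log-concave, then $\operatorname{Var}_\mu g\le17D^2\mathcal E(g)$.*

*Proof.* Given $X$, apply the Efron–Stein inequality to the labels $I_k$ and the blocks $(E_{i,l})_l$. Since $\xi_k$ is a function of the variables other than $I_k$, the mean of the term for $I_k$ is at most $\mathbb E\operatorname{Var}(g|\xi_k)$. By (5) and $b_i+1\le\gamma$, the mean of the term for block $i$ is at most

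$$\gamma\,\mathbb E\operatorname{Var}(g|X,\xi_i')\le\gamma\,\mathbb E\operatorname{Var}(g|\xi_i').$$

Comparing with (6) proves the first claim.

Next, differentiating the density of $(I,E)$ gives

$$x_i\partial_iG(x)=\operatorname{Cov}\Big(g,\ N_i-\sum_{l=1}^ax_iE_{i,l}\ \Big|\ X=x\Big).$$

For any signs $\sigma_i$, the variable $\sum_k\sigma_{I_k}-\sum_i\sum_{l=1}^a\sigma_ix_iE_{i,l}$ is a sum of $M+na\le D$ independent terms, each of variance at most $1$. The Cauchy–Schwarz inequality yields

$$\Big(\sum_ix_i|\partial_iG(x)|\Big)^2\le D\operatorname{Var}(g|X=x). \tag{7}$$

Now let $p$ be log-concave, so that $\pi$ is too. If $\pi$ is a point mass, then $\operatorname{Var}_\pi G=0$. Otherwise we work in the affine hull of its support $C$. Take a chord $u',u,v,v'$ with $u_i<v_i$. Since $u_i'\ge0$,

$$d_C(u,v)\ge\frac{|u-v|}{|u'-u|}\ge\frac{v_i-u_i}{u_i}\ge\log\frac{v_i}{u_i}.$$

By symmetry, $d_C$ dominates the metric $\max_i|\log(u_i/v_i)|$. In this metric, cross-ratio isoperimetry gives the constant $\iota=1/2$, and $|\nabla G|\le\sum_ix_i|\partial_iG|$. Cheeger's inequality and (7) give $\operatorname{Var}_\pi G\le16DV$. Hence $\operatorname{Var}_\mu g\le(1+16D)D\,\mathcal E(g)$. ∎

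Since bounded functions are dense in $L^2(\mu)$, the relaxation time of $P$ is at most $17D^2$ for log-concave priors.

### D.3 End of the proof

Suppose that $a\ge L_*$. Every state has $N_i\le a$, so B-PX equals $P$ by Lemma 2. Also $M\le na$, so $D\le2n\gamma$. This gives $\tau\le68n^2\gamma^2$ in the log-concave case.

For any $x\in[\beta,1]^n$,

$$\frac{dQ_x}{dQ_{\mathbf 1}}=\prod_k\frac{(A\mathbf 1)_{j_k}}{(Ax)_{j_k}}\prod_ix_i^ae^{(1-x_i)w_i}\ge\beta^{na}.$$

It follows that $\operatorname{Var}(g|X=x)\ge\beta^{na}(G(x)-G(\mathbf 1))^2$, and so $\operatorname{Var}_\pi G\le\beta^{-na}V$. For every prior, Proposition 2 then gives $\tau\le(1+\beta^{-na})D$.

The same bound gives $Q_{\mathbf 1}\le\beta^{-na}\mu$. Since $P$ is positive semidefinite, any probability $\nu\le H\mu$ satisfies

$$\mathrm{TV}(\nu P^k,\mu)\le\tfrac12\sqrt H\,e^{-k/\tau}. \tag{8}$$

Apply the kernel $\omega\mapsto r_z$, which sends $\mu$ to $\pi_y$. This gives the total variation bound. The bound on the means follows because $0\le x_i\le1$. ∎

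**Sharpness.** Take $y=0$, and let $p$ have density proportional to $e^{\langle s,x\rangle}$ on the segment $\{t\mathbf 1:\frac12\le t\le1\}$. Then $t$ is uniform under $\pi_y$. The function $g=\sum_iw_i/(na)$ has variance at least $\operatorname{Var}(1/t)$, a positive absolute constant. By (6), $\mathcal E(g)\le\mathbb E[E_{1,0}^2]/(na)^2\le8/(na)^2$. So $\tau$ is at least a constant times $n^2\gamma^2$.

## E Proof of Theorem 4

Let $\pi_t,\mu_t,P_t$ correspond to the record at time $\theta_t$, and let $\widehat P_t$ be the B-PX kernel that uses $\widehat B$. This record has at most $T$ photons, so $D\le3n\gamma$. By Proposition 2, $P_t$ has relaxation time at most $153n^2\gamma^2$. We call a state *regular* if $N_i<a$ for all $i$.

**Lemma 3.** *For each $t$, $\mathbb E\,\mu_t(\text{not regular})\le\delta$. For every $\psi\ge0$,*
$$\mathbb E\int_{\text{regular}}\psi(z)\,d\mu_t\le\mathbb E\,\psi(Z).$$

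*Proof.* Use the coupling of Appendix C.1, and detect a point $u\le s_i$ of pixel $i$ at time $u/s_i$. Given $(X,y)$, the detection times are independent and uniform, as in the algorithm. Since $\theta_t$ is a stopping time for the detections, the law of $X$ given the detections up to $\theta_t$ is $\pi_t$.

Let $I$ be the true origins of these photons, and let $w_i=(Z_i-\theta_ts_i)_+$. Given $X$ and the detections up to $\theta_t$, the origins are independent with the label probabilities of Section 3.1. Given also $I$, the strong Markov property shows that the $w_i$ are independent with laws $\mathcal G(b_i,X_i)$. So $(I,w)$ has law $\mu_t$ given these detections.

If this state is regular, then $z=Z$. Otherwise some pixel has at least $a$ points in $[0,s_i]$, which has probability at most $\delta$. ∎

**Lemma 4.** *Let $\mathrm{err}_t(\omega)=\mathrm{TV}(P_t(\omega,\cdot),\widehat P_t(\omega,\cdot))$. Then*
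$$\mathbb E\int\mathrm{err}_t\,d\mu_t\le\delta+12\sqrt n\,\varepsilon/\beta^2.$$

*Proof.* Put $\Delta(z)=\|\widehat B(z)-B(z)\|_\infty$, so that $\mathbb E\Delta(Z)^2\le n\varepsilon^2$. From a regular state, Lemma 2 applies. We couple the exact and learned steps until their random choices first differ. There are three possible discrepancies.

- Exponential laws with rates $c,\hat c\ge\beta$ are at distance at most $|c-\hat c|/\beta$.
- The stopping probabilities differ by at most $(|v_i-\hat v_i|+|c-\hat c|)/\beta$.
- The relabeling laws are at distance at most $\|v-\hat v\|_\infty/\beta$.

Hence each query point $z'$ of the exact step contributes at most $4\Delta(z')/\beta$.

Along pixel $i$, queries occur at rate $c\le1$ until a time with survival function $S_{z,i}$. The expected sum of $\Delta$ over the queries is therefore at most

$$F_i(z)=\int_0^\infty\Delta(z+ue_i)S_{z,i}(u)\,du.$$

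Step 2 takes place at pixel $i$ with probability $(N_i+\gamma)/D\le2/n$. So $\mathrm{err}_t\le\frac8{n\beta}\sum_iF_i(z)$ on regular states.

Convolving the density of $\mathcal G(a,x_i)$ with $u\mapsto e^{-ux_i}$ on $\mathbb R_+$ multiplies it by $z_i/a$. Moreover $\mathbb E[Z_i^2]/a^2\le2/\beta^2$. Thus

$$\mathbb EF_i(Z)=\mathbb E\int_0^\infty\Delta(Z+ue_i)e^{-uX_i}du=\mathbb E\big[\Delta(Z)Z_i/a\big]\le\frac{\sqrt{2n}\,\varepsilon}\beta.$$

We conclude with Lemma 3 and $8\sqrt2\le12$. ∎

**Warm starts.** Fix the data and the detection times. Draw $X\sim\pi_{t-1}$ and a state given $X$, then apply the first operation of stage $t$. Let $\nu_t$ be the law of the new state. Given $X$ and the labels, its waiting times have the correct Gamma laws, by the last paragraph of the proof of Lemma 2.

The target joint law $\pi_t(dx)Q_x(d\omega)$ therefore has a density with respect to the law just constructed. This density is proportional to

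$$e^{-(\theta_t-\theta_{t-1})\langle s,x\rangle}\,x_i,$$

where $i$ is the new label, and the factor $x_i$ is absent if no photon arrives. Since $\theta_t-\theta_{t-1}\le1/(n\gamma)$ and $\gamma\ge\alpha$, this expression lies in $[\beta/e,1]$. Hence $\nu_t\le(e/\beta)\mu_t$, and the same bound holds for every $\nu_tP_t^l$.

**Summing the errors.** By telescoping and by (8),

$$\mathrm{TV}(\nu_t\widehat P_t^K,\nu_tP_t^K)\le\frac{eK}\beta\int\mathrm{err}_t\,d\mu_t,\qquad\mathrm{TV}(\nu_tP_t^K,\mu_t)\le\frac{e^{-K/(153n^2\gamma^2)}}{\sqrt\beta}.$$

The algorithm starts exactly from $\mu_0$, and Markov kernels do not increase total variation. Let $\hat\mu_T$ be the law of its final state given the data and the times. Summing over $t$ and using Lemma 4,

$$\mathbb E\,\mathrm{TV}(\hat\mu_T,\mu_T)\le\frac T{\sqrt\beta}e^{-K/(153n^2\gamma^2)}+\frac{eTK}\beta\Big(\delta+\frac{12\sqrt n\,\varepsilon}{\beta^2}\Big)\le\Theta-2\delta.$$

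By Lemmas 1 and 3, $\mathbb E\,\mathrm{TV}(\int r_z\,d\mu_T,\pi_T)\le\delta$. Also $\pi_T=\pi_y$ unless $\|y\|_1>n\gamma$, which has probability at most $\delta$. Averaging over the detection times proves the first claim.

For the second claim, Lemma 3 shows that replacing $B$ by $\widehat B$ on regular states costs at most $\varepsilon$ in mean absolute error per pixel. Together with the same three total variation errors, this gives

$$\tfrac1n\mathbb E\big\|\mathbb E[\widehat B(z_T)|y]-\mathbb E[X|y]\big\|_1\le\Theta+\varepsilon.$$

Each coordinate of this bias lies in $[-1,1]$, so the squared bias per pixel satisfies the same bound. Given $y$, the average of $J$ independent runs has variance at most $1/J$ per pixel. ∎
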